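# Spurious Frequencies in Least Absolute Deviations Fitting of Sinusoidal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of sinusoids are usually fitted one component at a time, and extra components are added as insurance against bad choices. This paper shows that under least absolute deviations (LAD), no number of extra components depending only on the true order is enough. On an explicit sum of 19 sinusoids, forward selection with full refitting chooses frequencies absent from the signal forever. With noise of scale $\sigma$, it first finds a true frequency after order $\sigma^{-1/3}$ steps, so cleaner data prolong the failure. For a signal of the same type, these spurious fits also trap coordinate descent with a global frequency search. Conversely, $O(\sigma^{-1})$ steps suffice for every fixed signal. For the loss $|u|^q$ with $q$ close to $1$, recovering $p$ sinusoids can take $p^{c/(q-1)}$ steps. This matches Temlyakov's upper bound up to the constant $c$, and answers negatively his question whether $O(p)$ greedy steps suffice for the trigonometric system.

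## 1 Introduction

Consider observations
$$
y_t=x_t+\sigma\varepsilon_t,\qquad x_t=\sum_{j=1}^p\bigl(A_j\sin\theta_jt+B_j\cos\theta_jt\bigr),\qquad t=1,\dots,n,
$$
with distinct frequencies in $(0,\pi)$. The LAD estimator minimizes $Q_n(z)=n^{-1}\sum_t|y_t-z_t|$ over sums of sinusoids $z$. Its large-sample theory is well developed (Li and Song, 2009).

A joint search over $p$ frequencies is impractical, so components are added or revised one at a time, as in RELAX (Li and Stoica, 1996). Naik and Kundu (2026) propose such a scheme for LAD. They find it sensitive to initialization, and recommend fitting more components than are expected.

How many are needed? For least squares and long records, forward selection needs exactly $p$. For robust losses, the best result I know comes from greedy approximation. Temlyakov (2014) proved that for the trigonometric system in $L_q$, $1<q\le2$, the weak Chebyshev greedy algorithm is within a constant factor of the best $p$-term error after
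$$
O\bigl(p^{1/(q-1)}\log(p+1)\bigr) \tag{1}
$$
steps. He had asked whether $O(p)$ steps suffice (Temlyakov, 2003, Open Problem 7.1). The bound (1) explodes as the loss approaches LAD. This paper shows that the explosion is real: the exponent has exact order $1/(q-1)$, and at $q=1$ no bound in terms of $p$ exists.

Li (2008, 2010) observed that LAD periodograms leak power to harmonics of a strong sinusoid. The new point is that leakage can renew itself: fitting one false frequency creates another with exactly the same score. Greedy methods are known to misbehave in nonsmooth spaces (Donahue et al., 1997), and Dilworth et al. (2021) study bounds like (1) for general bases. I know of no earlier superlinear lower bound for the trigonometric system. The construction borrows two classical ideas: Markov's characterization of best $L_1$ approximants (see Pinkus, 1989), and the fact, used in carrier recovery, that cubing removes a ternary phase modulation.

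Section 2 gives the setting and the theorems. Section 3 develops the construction, and Section 4 evaluates it on an example. Section 5 lists what remains open. The longer proofs are in the Appendix.

## 2 Background

### 2.1 The Criterion and the Algorithms

The errors are i.i.d. with median zero, $\mathbb E|\varepsilon|=1$, and a bounded, continuous, positive density. Frequencies are identified modulo $2\pi$ and up to sign. Write $\mathsf M$ for the long-run average over $t$. The limit of $Q_n$ is
$$
Q(z)=\mathsf M\,\mathbb E|x_t-z_t+\sigma\varepsilon|.
$$
Let $H(v)=\mathbb E\operatorname{sgn}(v+\varepsilon)$ and $\Psi_t=H((x_t-z_t)/\sigma)$, with $\Psi_t=\operatorname{sgn}(x_t-z_t)$ when $\sigma=0$. The *score* of a frequency $\lambda$ is $|\mathsf M(\Psi_te^{-i\lambda t})|$.

**Algorithm 1 (forward selection).** Start from $z=0$ and repeat:

1. Select a frequency of largest score.
2. Minimize $Q$ over all sine and cosine amplitudes at the frequencies selected so far.

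Unless stated otherwise, results refer to this limiting version. The *sample version* uses the periodogram of $\operatorname{sgn}(y_t-z_t)$ and the criterion $Q_n$, with each amplitude bounded by a fixed constant that is at least $2$. The *$L_q$ version* is noiseless, and uses $\Psi=|x-z|^{q-1}\operatorname{sgn}(x-z)$ and the criterion $\mathsf M|x-z|^q$.

A *single-component update* replaces one fitted sinusoid by any sinusoid without increasing the criterion. Exact coordinate updates of the kind used by Naik and Kundu are of this type. So is a joint global search over one component's amplitude, phase and frequency.

### 2.2 Ternary Signals

Let $\theta/\pi$ be irrational, and let $\chi_t$ be a sequence of cube roots of unity with period $p$. Define
$$
e^{i\Phi_t}=\chi_te^{i\theta t},\qquad x_t=\cos\Phi_t. \tag{2}
$$
Expanding $\chi$ in its discrete Fourier series shows that $x$ is a sum of at most $p$ sinusoids, with frequencies $\theta+2\pi l/p$. Let $\delta$ be the largest amplitude.

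For a prime $p\equiv1\pmod 3$, take $\chi$ to be a cubic character modulo $p$, with its value at $0$ changed to $1$. Gauss sums have modulus $\sqrt p$, so $\delta\le(1+\sqrt p)/p$. Thus $\delta$ can be arbitrarily small, and $p=19$ already gives $\delta<1/3$.

None of the frequencies
$$
\lambda_k=3(2k-1)\theta,\qquad k\ge1,
$$
occurs in $x$.

### 2.3 Failure of Forward Selection

**Theorem 1.** *Let $x$ be given by (2), with $\delta<1/3$.*

*(a) If $\sigma=0$, Algorithm 1 selects $\lambda_k$ at step $k$, for every $k$.*

*(b) There are $c,C>0$ such that, for all small $\sigma>0$, the same holds for $k\le c\sigma^{-1/3}$. A true frequency is first selected by step $C\sigma^{-1/3}$.*

*(c) For such $\sigma$ and $k\le c\sigma^{-1/3}$, the sample version selects $\lambda_k+o(1/n)$ at step $k$, almost surely.*

### 2.4 Failure of Coordinate Descent

**Theorem 2.** *There are constants $\delta_0,c>0$ and $m_0$ with the following property. Suppose $\delta\le\delta_0$, $m\ge m_0$ and $0<\sigma\le cm^{-3}$. After $m$ steps of Algorithm 1, replacing any one component by a sinusoid of a different frequency increases $Q$ by at least $cm^{-3}$.*

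*In the sample version, almost surely, every sequence of single-component updates started from the $m$-step fit keeps the $j$th frequency within $o(1/n)$ of $\lambda_j$. This holds uniformly over such sequences.*

Thus one fixed signal has traps with arbitrarily many components, all spurious.

### 2.5 A Sufficient Number of Components

**Theorem 3.** *Let $x$ be any sum of $p$ sinusoids, with largest amplitude $\alpha_{\max}$, and let $\sigma>0$. Algorithm 1 reaches $z=x$ within $Cp^2(p+\alpha_{\max}/\sigma)$ steps, where $C$ depends only on the error law.*

### 2.6 Extension to $L_q$ Losses

**Theorem 4.** *There is $q_0>1$ with the following property. For each $q\in(1,q_0)$ and all sufficiently large $p$, there is a cosine polynomial $x$ on the circle, with at most $p$ terms, such that the first $\lfloor p^{1/(600(q-1))}\rfloor$ frequencies selected by the $L_q$ version all lie outside its spectrum.*

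Here averages are over the circle, which is equivalent to sampling along an irrational rotation. Since $x$ is even, all sine scores vanish. The path is therefore also a run of Temlyakov's algorithm for the real trigonometric system, for every weakness parameter. The best $p$-term error is zero while the residual is not, so (1) cannot be improved to $O(p)$ for $q$ near $1$.

Theorem 1(a) is proved in Section 3. The other statements are proved in the Appendix.

## 3 Methodology

Write $\langle\cdot\rangle$ for the mean over the circle, and $\|\cdot\|_r$ for the corresponding norms.

### 3.1 Spreading of Harmonics

**Lemma 1.** *Let $h$ be Riemann integrable on the circle, with Fourier coefficients $\hat h(j)$. The coefficient $\mathsf M(h(\Phi_t)e^{-i\lambda t})$ equals $\hat h(j)$ if $\lambda=j\theta$ and $3\mid j$. If $3\nmid j$, its largest modulus over the frequencies $\lambda=j\theta+2\pi l/p$ is $\delta|\hat h(j)|$. At all other frequencies it vanishes.*

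*Proof.* We have $e^{ij\Phi_t}=\chi_t^je^{ij\theta t}$, and $\chi^j$ is $1$, $\chi$ or $\bar\chi$. The numbers $j\theta+2\pi l/p$, $0\le l<p$, are distinct modulo $2\pi$. This proves the claim for trigonometric polynomials. Since $\Phi_t$ is equidistributed, approximation in $L_1$ gives the general case. ∎

If $h$ is real and $|h|\le1$, then $|\hat h(j)|\le2/\pi$ for $j\ne0$. So, while the fit is a function of $\Phi_t$,
$$
\text{every frequency outside }3\theta\mathbb Z\text{ has score at most }2\delta/\pi. \tag{3}
$$

### 3.2 The Conditional Median

Put $W=3\Phi+\pi$, so that $W_t=3\theta t+\pi$ modulo $2\pi$. Given $W$, the three equally likely values of $\cos\Phi$ are the roots of $3f-4f^3=\cos W$. The outer roots satisfy $f_-\le-\frac12$ and $f_+\ge\frac12$. The middle root is
$$
G(W)=\sin\frac{\pi/2-|W|}{3}=\sum_{j\ge1\text{ odd}}G_j\cos jW,\qquad G_j=\frac{\kappa}{j^2-1/9},\quad\kappa=\frac2{\pi\sqrt3},
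$$
for $|W|\le\pi$.

For a fit $z_t=g(W_t)$, the criterion is $Q(g)=\langle\varphi_\sigma(W,g)\rangle$, where
$$
\varphi_\sigma(W,v)=\tfrac13\sum_{f\in\{f_-,G,f_+\}}\mathbb E|f-v+\sigma\varepsilon|.
$$
We have
$$
|\varphi_\sigma-\varphi_0|\le\sigma,\qquad \varphi_0(W,v)-\varphi_0(W,G)\ge\tfrac13|G-v|, \tag{4}
$$
with equality in the second relation when $|v|\le\frac12$. Put $Q_*=\langle\varphi_0(W,G)\rangle=\sqrt3/\pi$.

By Lemma 1, the scores on $3\theta\mathbb Z$ are the moduli of the Fourier coefficients of
$$
\Gamma(W)=\tfrac13\sum_fH\bigl((f-g)/\sigma\bigr),
$$
with signs in place of $H$ when $\sigma=0$. In effect, LAD is now approximating $G$, which has infinitely many harmonics.

### 3.3 The Exact Path

Write $N=2k+1$, $u=\cos W$, $w=\sin^2W$ and $T_N=\operatorname{sgn}\cos NW$. Let $\mathcal T_k$ be the space of real trigonometric polynomials in $W$ containing only odd harmonics below $N$. Its even members are $uP(u^2)$ with $\deg P<k$.

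**Lemma 2.** *Let $g\in\mathcal T_k$ be even. Suppose $e=G-g$ vanishes at $k$ distinct values $u^2=\xi_1,\dots,\xi_k$ in $(0,1)$. Then some positive multiple $\omega$ of $u\prod_r(u^2-\xi_r)$ satisfies*
$$
\omega e\ge0,\qquad w|e|\le|\omega|\le|e|. \tag{5}
$$

*Proof.* Write $G_j=3\kappa\int_0^\infty e^{-js}\sinh(s/3)\,ds$ and sum the geometric series. This gives
$$
G=\frac{3\kappa u}{2}\int_0^\infty\frac{\sinh s\,\sinh(s/3)}{\cosh^2s-u^2}\,ds=u\int_1^\infty\frac{d\nu(v)}{v-u^2}
$$
for a positive measure $\nu$. The interpolation error formula for the Cauchy kernel yields
$$
e=u\prod_r(u^2-\xi_r)\int_1^\infty\frac{d\nu(v)}{(v-u^2)\prod_r(v-\xi_r)}.
$$
Now use $1/v\le1/(v-u^2)\le1/(vw)$. ∎

**Lemma 3.** *The function $G$ has a unique best $L_1$ approximant $g_k^\circ$ in $\mathcal T_k$. It is even, it satisfies $|g_k^\circ|<\frac12$, and $\operatorname{sgn}(G-g_k^\circ)=T_N$. Its error is*
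$$
E_N=\langle GT_N\rangle=\frac{\kappa\pi^2}{16}N^{-2}+O(N^{-4}).
$$

*Proof.* Let $g_k^\circ$ be the even interpolant at the zeros of $\cos NW$. Lemma 2 gives the sign of the error.

The function $T_N$ contains only odd multiples of the harmonic $N$. Hence $\|G-g\|_1\ge\langle GT_N\rangle$ for all $g\in\mathcal T_k$, with equality at $g_k^\circ$. Equality forces interpolation at all $2N$ zeros, which gives uniqueness. The expansion follows from
$$
E_N=\frac2\pi\sum_{l\ge0}\frac{(-1)^lG_{(2l+1)N}}{2l+1}.
$$
By aliasing, the $j$th coefficient of $g_k^\circ$ is $G_j+\sum_{l\ge1}(-1)^l(G_{2lN-j}+G_{2lN+j})$. This lies in $(-G_j,G_j)$. Therefore $|g_k^\circ|<\sum_jG_j=\frac12$. ∎

*Proof of Theorem 1(a).* Suppose $\lambda_1,\dots,\lambda_k$ have been selected, where $k\ge0$. By (4) and Lemma 3, the fit is $g_k^\circ$. The two outer signs cancel, so $\Gamma=T_N/3$.

The unique largest score on $3\theta\mathbb Z$ is therefore $2/(3\pi)$, attained at $3N\theta=\lambda_{k+1}$. By (3), it exceeds all other scores. ∎

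## 4 A Worked Example

The figures below come from the formulas above, not from simulation. Take the cubic-character signal with $p=19$ and $\sigma=0$.

| Quantity | Value |
|---|---|
| Score of the next spurious frequency, at every step | $2/(3\pi)\approx0.212$ |
| Score of any true frequency, at every step | below $0.180$ |
| Mean absolute error at the start | $2/\pi\approx0.637$ |
| Its limit as the number of components grows | $\sqrt3/\pi\approx0.551$ |
| Error of least squares forward selection after 19 steps | $0$ |

Every LAD fit along the path is orthogonal to the signal.

## 5 Conclusion

The overparameterization needed by componentwise LAD fitting is governed by the signal-to-noise ratio, and cannot be bounded by the number of sinusoids. Nearby smooth losses replace this dependence by a large power of $p$. These are statements about algorithms. They do not affect the consistency of the global minimizer, and the examples rely on exact relations among frequencies and amplitudes.

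Two gaps remain. The exponent $1/3$ is exact for the first true selection on ternary signals, but the worst exponent over all signals is only located in $[1/3,1]$. Theorem 4 also leaves Temlyakov's question open when $q$ is not close to $1$.

## Appendix

Positive constants $c,C$ may change from line to line.

### A.1 Stability Under Noise

**Lemma 4.** *Let $g$ minimize $Q$ on $\mathcal T_k$, and put $e=G-g$. Then $\|e\|_1\le E_N+6\sigma$. Along any sequence with $\sigma>0$ and $\sigma N^3\to0$,*
$$
\langle\Gamma\cos NW\rangle\ge\frac2{3\pi}-o(1),\qquad\|\Gamma\|_2\le\frac13+o(1). \tag{6}
$$
*If also $N\to\infty$, there is $\rho\asymp N^{-3}$ such that $\|we\|_1=(2/\pi+o(1))\rho$, and all Fourier coefficients of $we-\rho\cos NW$ are uniformly $o(\rho)$.*

*Proof.* The first bound follows from (4) and $Q(g)\le Q(g_k^\circ)$.

By passing to subsequences, we may assume that $N$ is fixed or tends to infinity. If $N$ is fixed, uniqueness gives $g\to g_k^\circ$. Then $\Gamma\to T_N/3$ almost everywhere, and (6) follows. Assume from now on that $N\to\infty$.

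**Size of the weighted error.** The coefficients of $wG$ are $O(j^{-4})$, and $wg$ has degree at most $N$. So the degree-$N$ Fourier sum $R\in\mathcal T_{k+1}$ of $we$ satisfies $\|we-R\|_2=O(N^{-7/2})$. Since
$$
E_{N+2}\le\|e-R\|_1\le\|e\|_1-\|we\|_1+O(N^{-7/2}),
$$
we get $\|R\|_1=O(N^{-3})$.

Deleting the top harmonic of $g$ leaves a member of $\mathcal T_{k-1}$. That harmonic therefore has amplitude at least $E_{N-2}-E_N-6\sigma\ge cN^{-3}$. The top harmonic of $R$ has one quarter of this amplitude, up to $O(N^{-4})$. Hence $\|R\|_1\asymp N^{-3}$.

**Shape of the weighted error.** The nonnegative function $|e|-T_Ne$ has mean at most $6\sigma$. Multiplying by $w$ gives
$$
\langle|R|-T_NR\rangle=o(N^{-3}).
$$
Let $\rho$ be the coefficient of $\cos NW$ in $R$. Then $\langle T_NR\rangle=2\rho/\pi$, which proves the claims about $\rho$ and $\|we\|_1$.

Let $W_r$ be the $2N$ zeros of $\cos NW$, and fix $0<a<1$. On one of the two intervals of length $a/N$ adjacent to $W_r$,
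$$
-T_NR\ge|R(W_r)|-\frac aN\max_{|W-W_r|\le1/N}|R'(W)|.
$$
By Bernstein's inequality, these maxima sum to at most $C(N\|R'\|_1+\|R''\|_1)\le CN^2\rho$. Integrating over the chosen intervals gives
$$
N^{-1}\sum_r|R(W_r)|\le o(\rho)/a+Ca\rho.
$$
As $a$ is arbitrary, the left side is $o(\rho)$. By discrete orthogonality, it bounds every coefficient of $R$ except that of $\cos NW$. The coefficients of $we$ beyond $N$ are $O(N^{-4})$.

**The score.** Convexity and (4) give
$$
\Gamma e\ge\varphi_\sigma(W,g)-\varphi_\sigma(W,G)\ge|e|/3-2\sigma.
$$
Optimality makes $\Gamma$ orthogonal to $\mathcal T_k$. Therefore
$$
\rho\langle\Gamma\cos NW\rangle=\langle\Gamma we\rangle+o(\rho)\ge\frac{2\rho}{3\pi}-o(\rho).
$$
Finally, $\|e\|_1\to0$ and $\sigma\to0$. So the two outer terms of $\Gamma$ cancel in measure, which gives the bound on $\|\Gamma\|_2$. ∎

### A.2 Proof of Theorem 1(b) and (c)

**Lower bound.** By (6) and Parseval's identity, every complex coefficient of $\Gamma$ other than those at $\pm N$ has modulus at most
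$$
\tfrac13(1-8/\pi^2)^{1/2}+o(1)<0.15.
$$
Together with (3), this shows that $\lambda_{k+1}$ has the unique largest score whenever $\sigma N^3$ is below a positive constant. Induction gives the first claim of (b).

**Upper bound.** Adding a sinusoid of amplitude $b$ and suitable phase, at a frequency of score $\gamma$, decreases $Q$ by at least $b\gamma-\|H'\|_\infty b^2/(2\sigma)$. Hence
$$
\text{a step with score }\gamma\text{ decreases }Q\text{ by at least }c\sigma\gamma^2. \tag{7}
$$

Consider later steps, for as long as all selected frequencies lie in $3\theta\mathbb Z$. By (4),
$$
Q_*-\sigma\le Q(g)\le Q_*+C\sigma^{2/3},\qquad\|G-g\|_1\le C\sigma^{2/3}.
$$
So $\Psi$, as a function of $\Phi$, approaches $\operatorname{sgn}\cos\Phi$ in measure on $\{|\cos\Phi|>\frac12\}$ as $\sigma\to0$.

The function $\operatorname{sgn}(\cos\Phi)\mathbf 1\{|\cos\Phi|>\frac12\}$ has coefficients of modulus $\sqrt3/(\pi|j|)$ for $j\equiv\pm1\pmod6$, and no others. The remaining third of the circle contributes at most $\frac13$ to any coefficient. It contributes at most $(2-\sqrt3)/\pi$ to $|\langle\Psi\cos\Phi\rangle|$. For small $\sigma$, it follows that
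$$
|\hat\Psi(1)|>0.46,\qquad|\hat\Psi(j)|<0.45\quad(|j|\ge2).
$$
By Lemma 1, each step selects either a multiple of $3\theta$ or a true frequency, and its score is at least $0.46\delta$. By (7), at most $C\sigma^{-1/3}$ of these steps select multiples of $3\theta$.

**The sample version.** Fix the number of components. Almost surely, $Q_n(z)-Q_n(x)$ and $n^{-1}\sum_t\operatorname{sgn}(y_t-z_t)e^{-i\lambda t}$ differ from their expectations by $o(1)$, uniformly over bounded amplitudes and all frequencies. To see this, apply Hoeffding's inequality on a parameter net of mesh $n^{-2}$. Extend from the net by the Lipschitz property in the first case. In the second, use the monotonicity of the sign and the bounded density.

Suppose inductively that the sample fit is within $o(1)$ of the limiting fit, uniformly in $t\le n$. Its normalized sign transform is then uniformly close to $n^{-1}\sum_t\Psi_te^{-i\lambda t}$. The sequence $\Psi_t$ is a uniform limit of trigonometric polynomials, and its unique largest coefficients are at $\pm\lambda_{k+1}$. Summing geometric series shows that a maximizer is $\lambda_{k+1}+o(1/n)$. Strict convexity of $Q$ then gives convergence of the refitted amplitudes. This completes the induction. ∎

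### A.3 Proof of Theorem 2

Take $k=m$. It suffices to obtain absolute constants along every sequence with $N\to\infty$ and $\sigma N^3\to0$.

Write the $j$th harmonic of $g$ as $\operatorname{Re}(\beta_je^{ijW})=|\beta_j|C_j$, where $C_j$ has unit amplitude. For $j>N/2$, the $j$th harmonic of $we$ has complex amplitude
$$
\tfrac14(\beta_{j+2}-2\beta_j+\beta_{j-2})+O(N^{-4}).
$$
Lemma 4 therefore gives $\beta_{N-2r}=(4r+o(1))\rho$ for each fixed $r\ge1$.

For $N/2<j<N$, testing $e+|\beta_j|C_j$ against $T_j$ also gives
$$
|\beta_j|\ge E_j-E_N-6\sigma\ge c(N-j)N^{-3}.
$$
Use the first estimate for bounded $N-j$ and the second otherwise. This yields
$$
\beta_{N-2}=(4+o(1))\rho,\qquad|\beta_j|\ge(8-o(1))\rho\quad(N/2<j\le N-4). \tag{8}
$$

**Replacement by a multiple of $3\theta$.** Replace harmonic $j$ by $bS_\ell$, where $b\ge0$, $\ell\ne j$ and $S_\ell=\cos(\ell W+\phi)$. The new error is $e'=e+|\beta_j|C_j-bS_\ell$.

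*Case 1: $j\le N/2$.* Testing against $\cos jW$ gives $\|e'\|_1\ge G_j/2\ge E_N+G_j/3$ for large $N$. Also $|\beta_j|\le G_j+2\|e\|_1\le2G_j$.

*Case 2: $j>N/2$ and $\ell<3j$.* Testing against $T_j$ gives $\|e'\|_1\ge E_j\ge E_N+cN^{-3}$.

*Case 3: $j>N/2$ and $\ell\ge3j$.* Test against
$$
T=(1-w)T_N+\tfrac12w(C_j-S_\ell),\qquad|T|\le1.
$$
Lemma 4 and the Fourier series of $T_N$ give
$$
\begin{aligned}
\langle Te\rangle&\ge E_N-(2/\pi+o(1))\rho,\\
\langle TC_j\rangle&=\tfrac18+\bigl(\tfrac1{2\pi}+o(1)\bigr)\mathbf 1\{j=N-2\},\\
-\langle TS_\ell\rangle&\ge\tfrac18-\tfrac1{3\pi}>0.
\end{aligned}
$$
By (8), $\|e'\|_1\ge E_N+c|\beta_j|$.

In every case, (4) shows that $Q$ increases by at least $cN^{-3}$. Cases 1 and 3 with $b=0$ show more: deleting the component increases $Q$ by at least $cD$, where $D=|\beta_j|+N^{-3}$.

**Replacement by any other frequency.** Let $r(\Phi)$ be the residual after deletion. Adding a sinusoid $s_t$ of amplitude $b$ and frequency $\lambda\notin3\theta\mathbb Z$ reduces the noiseless criterion by
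$$
\mathsf M(s\operatorname{sgn}r)-2\,\mathsf M(s\operatorname{sgn}r-|r|)_+. \tag{9}
$$
The first term is at most $\delta b$. By Lemma 1, it vanishes unless $\lambda=j'\theta+2\pi l/p$ with $3\nmid j'$. We may therefore assume this form, and then $2\lambda\notin3\theta\mathbb Z$.

We have $\|w(e+|\beta_j|C_j)\|_1\le CD$. Put $b_0=80CD$. By Markov's inequality on $\{w\ge\frac12\}$, the set $B=\{\Phi:|r|\le b_0/10\}$ has measure $|B|\ge1/12$. For $b=b_0$,
$$
2(s\operatorname{sgn}r-|r|)_+\ge\mathbf 1_B\bigl(s\operatorname{sgn}r+s^2/b_0-b_0/5\bigr).
$$
By Lemma 1 at $\lambda$ and $2\lambda$, the mean of the right side is at least
$$
|B|\,b_0\bigl(-\delta+\tfrac{1-\delta}2-\tfrac15\bigr)\ge b_0/60
$$
when $\delta\le1/60$. Thus (9) is nonpositive at $b_0$. It is concave in $b$ and vanishes at $0$, so it never exceeds $\delta b_0$. For small $\delta_0$, this is less than half the cost of deletion. The noise changes these comparisons by $O(\sigma)$, which proves the first claim.

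**The sample version.** Suppose the frequencies of a sequence of fits $z$ satisfy $\theta_{j,n}\to\mu_j$. Let $z^{[t]}$ have frequencies $\mu_j$, with the phases of $z$ advanced by $(\theta_{j,n}-\mu_j)t$. Split $\{1,\dots,n\}$ into long blocks of fixed length. The uniform law in A.2 and the uniform convergence of almost periodic means give
$$
Q_n(z)=n^{-1}\sum_{t\le n}Q(z^{[t]})+o(1). \tag{10}
$$

For small $a>0$, consider the set of fits with amplitudes within $a$ of their limiting values and $n|\theta_{j,n}-\lambda_j|\le a$. Suppose some sequence of updates leaves this set for infinitely many $n$, and examine its first exit. Both before and after that update, $Q_n\le Q(g)+o(1)$.

Before the update, (10) and strict convexity force the complex amplitudes of $z^{[t]}$ to approach those of $g$ for all but $o(n)$ values of $t$. The latter are nonzero, since deletion is costly. Hence the amplitudes converge and $n(\theta_{j,n}-\lambda_j)\to0$.

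After the update, pass to a subsequence on which the changed frequency converges. By (10) and the first claim, its limit is the old frequency. The same argument then applies again and contradicts the exit. ∎

### A.4 Proof of Theorem 3

Let $h=x-z$ and $X=Q(z)-Q(x)$, and let $\gamma$ be the largest score. Suppose the largest amplitude among the unselected true frequencies lies in $(\alpha/2,\alpha]$. Scores vanish at selected frequencies, so convexity gives
$$
X\le\mathsf M(h\Psi)\le p\alpha\gamma.
$$
We also have $\mathsf M|h|\ge\alpha/4$ and $vH(v)\ge c\min(v^2,|v|)$. The last function is comparable to the convex Huber loss. Jensen's inequality therefore gives $\mathsf M(h\Psi)\ge c\min(\alpha^2/\sigma,\alpha)$, and so
$$
\gamma\ge\max\{X/(p\alpha),\gamma_0\},\qquad\gamma_0=(c/p)\min(\alpha/\sigma,1).
$$

By (7), after $k$ such steps $X\le Cp^2\alpha^2/(\sigma k)$. Another $k$ steps would reduce $X$ by at least $ck\sigma\gamma_0^2$. Hence there are at most $Cp^2\max(1,\alpha/\sigma)$ steps for this range of amplitudes.

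Sum over the at most $p$ dyadic ranges that contain a true amplitude. Once all true frequencies are selected, refitting gives $z=x$. ∎

### A.5 Proof of Theorem 4

Put $\eta=q-1$ and $\psi(v)=|v|^\eta\operatorname{sgn}v$, so that $|\psi(v)-\psi(v')|\le2|v-v'|^\eta$. Write $W=3V+\pi$, and define
$$
F(V)=\tfrac13\sum_f\psi(f-G),\qquad\Gamma_0(V,v)=\tfrac13\sum_f\psi(f-v)-F(V).
$$
The sums run over the three roots $f=\cos(V+2\pi l/3)$.

For $q>1$ the outer roots no longer cancel, and $F$ is their net contribution. We build a signal in which a few large values cancel it. Let $\tau>0$ be small, depending on $\eta$. Constants below do not depend on $\eta$.

**Cancelling $F$.** The function $F$ is even and satisfies $F(V+\pi)=-F(V)$. Its total variation and its $\eta$-Hölder constant are bounded. Its Fejér mean $F_D=\sum_{j\text{ odd}}\phi_j\cos jV$, of degree $D=\lceil\tau^{-1/\eta}\rceil$, is therefore uniformly within $C\tau$ of $F$.

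Write $\psi(\sin v)=\sum_{j\text{ odd}}b_j\sin jv$. The beta integral gives $b_{j+2}/b_j=(j-\eta)/(j+2+\eta)$. So $1/(jb_j)$ is increasing and at most $Cj^{2\eta}$.

Put $\zeta(v)=\sum_j2\phi_jb_j^{-1}\sin jv$. Averaging over $v$ gives
$$
\langle\zeta(v)\psi(\sin(V-v))\rangle=-F_D(V).
$$
The partial Fourier sums of $F_D'$ have $L_1$ norm $O(\log D)$. Summation by parts gives $\|\zeta\|_1\le CD^{2\eta}\log D\le\tau^{-3}$.

Define a complex random variable $a$ as follows. With probability $1-\tau$, it is a uniform cube root of unity. With probability $\tau$, it is determined by
$$
\operatorname{Re}(ae^{iV})=A\operatorname{sgn}\zeta(v)\sin(V-v),\qquad A^\eta=\|\zeta\|_1/\tau\le\tau^{-4},
$$
where $v$ has density proportional to $|\zeta|$. Call the second type *large*. Since $\zeta$ is odd, $a$ and $\bar a$ have the same law.

**A finite code.** Let $J=2\lceil\tau^{-11}\rceil$. Take independent copies $a_0,\dots,a_{J/2-1}$, and set $a_{J-1-r}=\bar a_r$.

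Apply Hoeffding's inequality to the discrete Fourier coefficients of the following sequences: the indicator of each cube root, the indicator of the large type, and $\mathbf 1\{\text{large}\}\psi(\operatorname{Re}(a_re^{iV}))$. A deviation of $\tau$ has probability at most $Ce^{-c/\tau}$. A net in $V$ of mesh $\tau^{5/\eta}$ suffices, so a union bound applies.

Subtracting $v$ inside $\psi$ changes each large term by at most $2|v|^\eta$. Hence some realization satisfies
$$
\Bigl|\frac1J\sum_r\psi\bigl(\operatorname{Re}(a_re^{iV})-v\bigr)e^{-2\pi ilr/J}-\Gamma_0(V,v)\mathbf 1\{J\mid l\}\Bigr|\le C\tau(1+|v|^\eta) \tag{11}
$$
for all integers $l$ and all real $V,v$.

**The polynomial.** Let $a(s)=a_r$ on $[2\pi r/J,2\pi(r+1)/J)$. Choose $\tau$ so that $L=\tau^{-33}$ is an integer. Let $\tilde a$ be the convolution of $a$ with the probability kernel proportional to $\cos^{2L}(s/2)$.

The kernel has mass at most $C\sqrt L\,e^{-c/\tau}$ beyond distance $\tau^5/J$. So $|\tilde a-a|\le\tau^{1/\eta}$ except within that distance of a jump. Everywhere, $|\tilde a-a|^\eta\le2\tau^{-4}$. Let $K>L$ be a sufficiently large multiple of $J$, and put
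$$
x(s)=\operatorname{Re}\bigl(\tilde a(s)e^{iKs}\bigr).
$$
This function is even, and its frequencies lie in $[K-L,K+L]$.

For $0\le V<2\pi$ and an integer $l$, consider
$$
\frac1K\sum_{j=0}^{K-1}\psi\Bigl(x\Bigl(\frac{V+2\pi j}K\Bigr)-v\Bigr)e^{-2\pi ilj/K}. \tag{12}
$$
Replacing $\tilde a$ by $a$ changes (12) by $O(\tau)$. The result is the average in (11) multiplied by $(J/K)\sum_{j<K/J}e^{-2\pi ilj/K}$. This factor has modulus at most $1$. It equals $1$ if $K\mid l$, and vanishes for the other multiples of $J$.

So (12) has modulus at most $C\tau(1+|v|^\eta)$ when $K\nmid l$. When $K\mid l$, it equals a function $\Gamma_1(V,v)$ with
$$
|\Gamma_1-\Gamma_0|\le C\tau(1+|v|^\eta). \tag{13}
$$

**The induction step.** Put $V=Ks$. Suppose the frequencies $3K,9K,\dots,3(2k-1)K$ have been selected, and that
$$
N^{8\eta}\le\tau^{-1/2}. \tag{14}
$$
We show that $3NK$ is selected next, provided $\eta$ and $\tau$ are small enough. By evenness and strict convexity, the fit is an even member of $\mathcal T_k$.

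For $h\in[0,1]$, let $\Gamma_h=(1-h)\Gamma_0+h\Gamma_1$. Let $g_h$ minimize
$$
\mathcal L_h(g)=\Bigl\langle\int_g^G\Gamma_h(V,v)\,dv\Bigr\rangle
$$
over the even members of $\mathcal T_k$. These criteria are strictly convex and coercive, so $g_h$ is continuous in $h$. The actual fit is $g_1$.

With $e=G-g_h$, the function $\Gamma_h(V,g_h)$ is orthogonal to the even members of $\mathcal T_k$. Monotonicity of $\psi$ and (13) give
$$
\Gamma_h(V,g_h)\operatorname{sgn}e\ge(\tfrac13-Ch\tau)|e|^\eta-Ch\tau. \tag{15}
$$

**The error changes sign $k$ times.** Let $\mathcal S$ be the set of $h$ for which $e/u$ has at least $k$ sign changes in $u^2\in(0,1)$. This set is open. It contains $0$, because otherwise a nonzero even member of $\mathcal T_k$ would have the sign of $e$, contradicting (15).

At a limit point of $\mathcal S$, Lemma 2 and compactness provide a nonzero $\omega$ satisfying (5), now with $\xi_r\in[0,1]$. The coefficient of $we$ at $N+2$ does not depend on the fit, and it gives
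$$
\|\omega\|_1\ge\|we\|_1\ge cN^{-4}. \tag{16}
$$

Suppose the $\xi_r$ are not distinct interior points. Then $\omega=d\,\omega_1$, where $d$ is $u^2$, $1-u^2$ or $(u^2-\xi)^2$, and $\omega_1\in\mathcal T_k$ is even and has the sign of $e$.

For small $c$, the set $\{d<cN^{-4}\}$ has measure at most $1/(8N)$. Since $\|\omega_1\|_\infty\le2N\|\omega_1\|_1$, this set carries at most a quarter of the mass of $|\omega_1|$. The same is true of $\{|\omega_1|<\|\omega_1\|_1/4\}$. Off these two sets, $|e|\ge cN^{-8}$.

By (14) and (15), $\langle\Gamma_h(V,g_h)\,\omega_1\rangle>0$, which contradicts orthogonality. So $\mathcal S$ is closed, and equals $[0,1]$. In particular, (5) and (16) hold for the actual fit.

**The next score is large.** Write $\Gamma=\Gamma_1(V,g_1)$, $e=G-g_1$ and $Y=\|\omega\|_q^\eta$. It suffices to argue along sequences with $\eta,\tau\to0$ on which $N$ is fixed or tends to infinity. By (14) and (16), $\tau=o(Y)$.

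Let $\rho>0$ be the coefficient of $\cos NW$ in $\omega$. Testing against $T_N$ gives $\|\omega\|_q\ge2\rho/\pi$. By (5), (15) and orthogonality,
$$
\langle\Gamma\cos NW\rangle=\rho^{-1}\langle\Gamma\omega\rangle\ge\Bigl(\frac2{3\pi}-o(1)\Bigr)Y. \tag{17}
$$

**All other scores are smaller.** By (5) and Hölder's inequality,
$$
\bigl\||e|^\eta\bigr\|_4\le\bigl\||\omega|^\eta\bigr\|_8\,\|w^{-\eta}\|_8\le(1+o(1))Y.
$$
The outer terms $\psi(f_\pm-g_1)-\psi(f_\pm-G)$ are $o(Y)$ in $L_2$. There are two cases.

* If $N\to\infty$, compare $\mathcal L_1(g_1)$ with the value at a Fourier partial sum of $G$. By (13) and (15), $\|e\|_q\to0$. An outer term is at most $2|e|^\eta$ everywhere. It is at most $\eta|e|^\eta$ where $|e|\le|f_\pm-G|/2$, and the measure of this set tends to $1$.
* If $N$ is fixed, $\mathcal L_1$ converges to the noiseless LAD criterion, up to a constant. Convexity and Lemma 3 give $g_1\to g_k^\circ$. Since $|g_k^\circ|<\frac12$, the outer terms tend to zero boundedly almost everywhere. By (16), $Y\ge1-o(1)$.

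Thus $\|\Gamma\|_2\le(\frac13+o(1))Y$. By Parseval's identity and (17), every multiple of $K$ other than $3NK$ has score below $0.15Y$. Averaging the bound on (12) over $V$ shows that all remaining scores are $o(Y)$. Hence $3NK$ is selected.

**Counting the steps.** By (14), the induction runs for at least $\frac12\tau^{-1/(16\eta)}-1$ steps. None of the selected frequencies lies in $[K-L,K+L]$.

Given large $p$, take $L=\lfloor(p-1)/2\rfloor$. Then $x$ has at most $p$ terms, and
$$
\tfrac12L^{1/(528\eta)}-1\ge p^{1/(600\eta)}.
$$
This completes the proof. ∎
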